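# Agnostic Learning of Small Substitution-Closed Classes with Queries under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Hellerstein and Littlestone showed that closure under projections and embeddings allows one kind of learning algorithm to be converted into another. We show that when embeddings may also identify variables, closure and a counting bound supply the algorithm itself. Every such class of polynomial Vapnik-Chervonenkis dimension is agnostically learnable with membership queries under the uniform distribution, in time polynomial in the number $n$ of attributes, for any fixed excess error $\epsilon$ and even for $\epsilon=1/\mathrm{polylog}\,n$. The algorithm needs only a list of the concepts in the class on at most $\log n$ variables. For fixed $\epsilon$ and a given bound $r$ on the number of relevant attributes, $\mathrm{poly}(r)\log n$ queries suffice. The result covers polynomials of any fixed degree over GF[2], and arbitrary functions of a fixed number of threshold and modular polynomials of fixed degree and modulus. If one-way functions exist, it fails for classes closed only under projections and injective embeddings.

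## 1 Introduction

This paper asks how much of efficient learnability follows from closure properties alone. Blum, Hellerstein and Littlestone [3] studied *projection and embedding-closed* (p.e.c.) classes. These are closed under fixing variables, renaming variables, and adding irrelevant ones. They showed, for instance, that a p.e.c. class learnable in the mistake-bound model with membership queries is learnable there with logarithmic dependence on the number of irrelevant attributes. Their transformations begin with a polynomial-time learner. We begin only with the assumption that the class has polynomial Vapnik-Chervonenkis dimension. We add one operation, the identification of two variables, and obtain a polynomial-time learner that tolerates arbitrary labels under the uniform distribution.

Earlier algorithms for classes of this kind rely on the particular form of the concepts. Goldreich and Levin [8] learn parities agnostically with queries. Tulsiani and Wolf [21] and Kim, Li and Tidor [16] give analogues for quadratic and cubic polynomials over finite fields, using inverse theorems from additive combinatorics. Polynomial threshold functions are agnostically learnable for fixed $\epsilon$ because they have low noise sensitivity [11], with an exponent of $n$ that grows with $1/\epsilon$. Gopalan, Klivans and Meka [10] use queries to learn functions of a fixed number of halfspaces from noise-free labels; see [1] for the distribution-free problem. Several of these algorithms depend on $\epsilon$ far better than ours does. But we know of no earlier polynomial-time agnostic learner even for polynomials of degree four over GF[2].

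There are also general results of a related kind. Idziak et al. [13] derive efficient algorithms from a counting bound for relations closed under conjunction and existential quantification. Carmosino et al. [4] derive learning algorithms from natural proofs, for circuit classes able to compute certain generators. The closest structural result is that of Chernikov and Towsner [5]: a relation omitting a fixed pattern is approximately determined by its slices. Our Lemma 6 is of that type, but its slices must be very economical to describe.

### 1.1 The model

An *instance* is an element of $\{0,1\}^n$, and a *concept* maps instances to $\{-1,1\}$. A class $C$ consists of subclasses $C_n$ over the variables $V_n=\{v_1,\ldots,v_n\}$. As in [3], $C_{r,n}$ is the set of concepts in $C_n$ with at most $r$ relevant variables.

In the *agnostic* model [15], the labels are given by an arbitrary function $\ell:\{0,1\}^n\to\{-1,1\}$. The learner may ask for $\ell(x)$ at any instance $x$. The error $\mathrm{err}(h)$ of a hypothesis is the probability that $h(x)\ne\ell(x)$ for uniform $x$. A randomized algorithm *learns $C_n$ with excess error $\epsilon$* if, for every $\ell$, it outputs a circuit $h$ with
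$$\mathbf E\,\mathrm{err}(h)\le\min_{f\in C_n}\mathrm{err}(f)+\epsilon .$$
The circuit need not belong to $C$. Repeating the algorithm and testing its outputs gives excess error $O(\epsilon)$ with high probability. Queries are *nonadaptive* if they are all chosen before any answer is seen.

### 1.2 Informal statement of results

Call a class *closed* if it is p.e.c. and closed under identifying variables. Call it *small* if $VCdim(C_n)$ is polynomial in $n$. Smallness is necessary for a mistake bound polynomial in $n$, even with unlimited computation. For fixed $k$, the classes of $k$-CNF formulas, $k$-term DNF formulas and $k$-decision lists are small and closed. So are the halfspaces, and the parities together with their negations.

Theorem 1 says that every small closed class is agnostically learnable under the uniform distribution from nonadaptive queries. For any constant $\gamma>0$, the time is polynomial in $n$ and $2^{\epsilon^{-\gamma}}$. The exponent depends on the class and on $\gamma$, but not on $\epsilon$. The algorithm must be able to list the concepts on few variables, or else be given that list as advice of polynomial length. Theorem 7 makes the number of queries logarithmic in $n$ when a bound on the number of relevant variables is given. Theorem 8 shows that identification of variables cannot be omitted if one-way functions exist.

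The proof has two parts. Divide the variables into $K$ blocks and choose $M$ random assignments to each block. We show that on the resulting $M^K$ instances, a concept can be described to within error $\delta$ using $\mathrm{poly}(K,M,\log(1/\delta))$ bits. When $K$ and $M$ are small powers of $\log n$, all these descriptions can be searched in polynomial time. The logarithmic dependence on $1/\delta$ is essential, since we need $\delta<1/\log n$.

The search then lets us replace the label of an instance by an estimate computed from $\mathrm{polylog}\,n$ other instances, each of which retains only a constant number of its blocks. After $O(\log n/\log\log n)$ such steps, each required label depends on a constant number of the original attributes, and all of them can be stored.

Several questions remain open. We do not know whether the time can be made polynomial in $1/\epsilon$, whether the hypothesis can be taken from the class, or whether the theorem extends to all product distributions. Our exponents are very large, and we have not tried to reduce them.

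## 2 Additional Definitions

A *substitution* replaces each variable of $V_n$ by a constant or by a variable of $V_k$. Different variables may receive the same replacement. Thus $C$ is closed exactly when every substitution takes $C_n$ into $C_k$.

By Sauer's lemma, a small class has $|C_k|\le2^{\mathrm{poly}(k)}$. We call $C$ *listable* if the truth tables of $C_k$ can be listed in time $2^{\mathrm{poly}(k)}$. In Sections 3 through 5, we fix a small closed listable class $C$ and a constant $\gamma>0$. Other constants may depend on them.

We do not assume closure under negating variables. However, suppose each variable of $f\in C$ is replaced by a constant or a *literal* of $w_1,\ldots,w_k$. The result has the form
$$h(w_1,\ldots,w_k,\bar w_1,\ldots,\bar w_k),\qquad h\in C_{2k}.\tag{1}$$
Fix $d\ge2$ with $|C_{2d}|<2^{2^d}$. Then some function $g:\{0,1\}^d\to\{-1,1\}$ is not of the form (1).

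For real functions on a finite set, $\langle\phi,\psi\rangle$ is the average of $\phi\psi$, and $\|\phi\|^2=\langle\phi,\phi\rangle$. We write $\mathrm{dist}(\phi,\psi)$ for the fraction of points where they differ, and $[M]$ for $\{1,\ldots,M\}$. It is convenient to allow labels in $[-1,1]$, with $\mathrm{err}(h)=(1-\langle h,\ell\rangle)/2$. Values returned by oracles are rationals of polynomial length.

A pair $(x,y)$ is *$\rho$-correlated* if $x$ is uniform and $y$ flips each bit of $x$ independently with probability $(1-\rho)/2$. We use three standard facts.

* For such a pair, $\mathbf E\,\phi(x)\phi(y)=\sum_S\rho^{|S|}\hat\phi(S)^2$, where the $\hat\phi(S)$ are the Fourier coefficients. For $0\le\rho\le1$ this is at most $(\mathbf E|\phi|^{1+\rho})^{2/(1+\rho)}$, by hypercontractivity [19].
* For $m$ functions with values in $[-1,1]$, the largest deviation of an average over $N$ independent samples from its mean has expectation at most $\sqrt{2\ln(2m)/N}$.
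* Convex quadratic programs with rational data can be solved exactly in polynomial time [17].

## 3 Learning Small Closed Classes

**Theorem 1** *Let $C$ be small, closed and listable, and let $\gamma>0$. Then $C_n$ is agnostically learnable under the uniform distribution with excess error $\epsilon$, from nonadaptive membership queries, in time polynomial in $n$ and $2^{\epsilon^{-\gamma}}$. The labels may lie in $[-1,1]$. Without listability, the same holds with advice of polynomial length that does not depend on the labels.*

The theorem follows from the next lemma, which compresses an arbitrary function without moving it appreciably farther from any concept.

**Lemma 2** *Let $n$ be sufficiently large and $(\log n)^{-1/\gamma}\le\epsilon\le1$. There is a randomized algorithm, running in time polynomial in $n$, that makes nonadaptive queries to a function $\psi:\{0,1\}^n\to[-1,1]$ and outputs a circuit for a function $h:\{0,1\}^n\to[-1,1]$ such that, for every $f\in C_n$,*
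$$\mathbf E\|h-f\|^2\le\|\psi-f\|^2+\epsilon^2 .$$
*The values of $h$ are multiples of $\delta=1/\lceil\epsilon^{-2}\log n\rceil$.*

**Proof of Theorem 1 (given Lemma 2):** We may assume that $1/\epsilon$ is an integer. Add irrelevant variables until $n$ is sufficiently large and at least $2^{\epsilon^{-\gamma}}$. They can be fixed at random in the final hypothesis.

We use gradient descent, as Gopalan, Kalai and Klivans [9] do for decision trees, with Lemma 2 in place of a projection. Let $h_0=0$. Let $\psi_j$ be $h_j+\epsilon\ell$ truncated to $[-1,1]$, and obtain $h_{j+1}$ by applying Lemma 2 to $\psi_j$. The size bound on $h_{j+1}$ does not depend on how $\psi_j$ is computed, so the circuits do not grow from one step to the next. The queries to $\ell$ depend only on the random choices of the algorithm.

Truncation does not increase the distance to a concept $f$. Therefore
$$\mathbf E\|h_{j+1}-f\|^2\le\mathbf E\|h_j-f\|^2-2\epsilon\,\mathbf E\langle\ell,f-h_j\rangle+2\epsilon^2 .$$
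Sum over $0\le j<\epsilon^{-2}$ and use $\|h_0-f\|^2=1$. For a uniformly chosen $j$, this gives $\mathbf E\langle\ell,f-h_j\rangle\le3\epsilon/2$.

Output $\mathrm{sign}(h_j-\theta)$, where $\theta$ is a random odd multiple of $\delta/2$ in $(-1,1)$. Its expectation over $\theta$ is $h_j$, so its expected error is at most $\mathrm{err}(f)+3\epsilon/4$.

Listability is used only in Lemma 4 below, to list one set $C_k$ in time at most $n$. That list can instead be supplied as advice. □

**Corollary 3** *Fix $j$, $t$ and $m$. Consider all concepts that are functions of $j$ quantities, each of which is either the sign of a real polynomial of degree at most $t$ or the residue modulo $m$ of an integer polynomial of degree at most $t$. This class is learnable as in Theorem 1, without advice.*

**Proof:** Substitution does not increase degree, so the class is closed. The sign of a polynomial of degree $t$ on $k$ boolean variables is a halfspace in its monomials, and so can be written with integer coefficients of $\mathrm{poly}(k)$ bits [18]. Hence the class is small and listable. □

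To prove Lemma 2 we need to describe concepts on random boxes. Partition $V_n$ into blocks $X_1,\ldots,X_K$, some possibly empty, and let $x^1,\ldots,x^M$ be instances. For $u\in[M]^K$, let $x[u]$ be the instance that agrees with $x^{u_i}$ on $X_i$ for each $i$.

**Lemma 4** *There is a constant $b\ge1$ with the following property. Given a power of two $K\ge2$, an integer $M\ge2$ and $0<\delta\le1/2$, one can construct a family $\mathcal H$ of functions $[M]^K\to\{-1,1\}$ in time at most $2^{(KM\log(1/\delta))^b}$. For every $n$, every $f\in C_n$ and every partition into $K$ blocks, the function $F(u)=f(x[u])$ satisfies*
$$\mathbf E\min_{H\in\mathcal H}\mathrm{dist}(F,H)\le\delta$$
*when $x^1,\ldots,x^M$ are independent and uniform.*

We postpone the proof of Lemma 4 to Section 4.

**Proof of Lemma 2 (given Lemma 4):** Let $K$ be the largest power of two not exceeding $(\log n)^{1/(4b)}$, and let $M=K^2$. Since $\log(1/\delta)=O(\log\log n)$, for large $n$ the family $\mathcal H$ is constructed in time at most $n$. Also $M^K\le n$. Let $N=\lceil2\delta^{-2}\ln(2n)\rceil$. Since $N/\delta=(\log n)^{O(1)}$, there is a constant $D$ with $NK^{-(D+1)}\le\delta$.

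*One stage.* Fix a partition into $K$ blocks. We transform a function $\phi:\{0,1\}^n\to[-1,1]$ into another such function $\phi'$. Choose instances $x^1,\ldots,x^M$ and indices $z,u^1,\ldots,u^N\in[M]^K$, all independent and uniform. For an instance $y$, let $y[u]$ agree on $X_i$ with $y$ if $u_i=z_i$, and with $x^{u_i}$ otherwise. Let $G$ be the function in the convex hull of $\mathcal H$ that minimizes
$$Q(G)=\|G\|^2-\frac2N\sum_{j=1}^N\phi(y[u^j])\,G(u^j).$$
Define $\phi'(y)$ to be $G(z)$, rounded toward zero to a multiple of $\delta$.

There is one exception: if some $u^j$ agrees with $z$ in more than $D$ places, we set $\phi'\equiv0$. This has probability at most $N(K/M)^{D+1}\le\delta$.

We claim that for every $f\in C_n$,
$$\mathbf E\|\phi'-f\|^2\le\|\phi-f\|^2+17\delta.\tag{2}$$
Take $y$ uniform, and ignore the exception and the rounding for now. For each value of $z$, the points $y[u]$ form a random box distributed as in Lemma 4. The box is therefore independent of $z$. Put $F(u)=f(y[u])$ and $\Phi(u)=\phi(y[u])$. Since $G$ is determined by the box and the $u^j$,
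$$\mathbf E(G(z)-f(y))^2=\mathbf E\|G-F\|^2,\qquad\mathbf E\|\Phi-F\|^2=\|\phi-f\|^2 .$$

Let $e$ be the largest deviation of $\frac1N\sum_j\Phi(u^j)H(u^j)$ from $\langle\Phi,H\rangle$, over $H\in\mathcal H$. Then $\mathbf Ee\le\delta$. Throughout the convex hull, $Q(\cdot)$ is within $2e$ of $\|\cdot-\Phi\|^2-\|\Phi\|^2$. Optimality of $G$ gives $Q(H)-Q(G)\ge\|H-G\|^2$ for every $H\in\mathcal H$. Hence
$$\|G-H\|^2\le\|\Phi-H\|^2+4e .$$
Take $H$ nearest to $F$. Replacing $H$ by $F$ changes each of the two squared distances by at most $4\,\mathrm{dist}(F,H)$. By Lemma 4, $\mathbf E\|G-F\|^2\le\|\phi-f\|^2+12\delta$. Rounding adds at most $4\delta$ and the exception adds at most $\delta$. This proves (2).

*All stages.* Choose $T=\lceil2(D+2)\log n/\log K\rceil$ partitions, assigning each variable to a random block in each. For large $n$, a given set of $D+1$ variables fails to lie in distinct blocks of one partition with probability at most $(D+1)^2/K\le K^{-1/2}$. So with probability at least $1-1/n$, every such set lies in distinct blocks of some partition. We check this condition and output $0$ if it fails.

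Otherwise apply one stage for each partition, starting from $\psi$, and let $h$ be the result. Since $T=O(\log n/\log\log n)$, the total loss is at most $17T\delta+1/n\le\epsilon^2$ for large $n$.

Unfolding the stages expresses $h(y)$ through at most $N^T=n^{O(1)}$ values of $\psi$. Each is taken at an instance that agrees with $y$ on a set $I$ and has fixed values elsewhere. The set $I$ and the fixed values do not depend on $y$ or $\psi$. Moreover $I$ meets at most $D$ blocks of every partition, so $|I|\le D$. We query and store the $2^D$ possible values for each such instance. From this table, $h(y)$ is computed by solving polynomially many quadratic programs of polynomial size. □

## 4 Describing a Concept on a Random Box

We will reconstruct a concept from its values on collections of reference points. Independent references would be too expensive, because noticing an event of probability $\delta$ takes about $1/\delta$ of them. We use correlated references on which a concept has a short description.

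Let $W\subseteq\{0,1\}^k$. A *batch* consists of a uniform instance $a$ and an independent uniform map $c:V_n\to[k]$. Its *points* are the instances $a^w$, for $w\in W$, given by
$$a^w(v)=a(v)\oplus w_{c(v)} .$$
Each point is uniform. The restrictions of a batch to disjoint sets of variables are independent. For a concept $f$, the function $w\mapsto f(a^w)$ has the form (1).

Given $q$ independent batches, with $q$ odd, let $\mathrm{Avg}(\phi)$ be the median of the $q$ averages of $\phi$ over the points of a batch. The operator $\mathrm{Avg}$ is monotone and commutes with multiplication by positive constants.

**Lemma 5** *Fix $0<\tau<1$. For $0<\beta\le1/2$, there are $k=O(\log^3(1/\beta))$ and $W\subseteq\{0,1\}^k$ of size $O(1/\beta)$, constructible in time $2^{O(k)}$, such that the following holds. For any function $\phi$ of any set of the variables, with values in $[\beta,1]$,*
$$\Pr\big[\,|\mathrm{Avg}(\phi)-\mathbf E\phi|>\tau\,\mathbf E\phi\,\big]\le e^{-q/4}.$$

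**Proof:** Let $\rho=\tau^2/(40\ln(1/\beta))$. Choose $\lceil16/(\tau^2\beta)\rceil$ words greedily so that all pairwise distances lie between $(1-\rho)k/2$ and $(1+\rho)k/2$. By Hoeffding's inequality, each word excludes at most a fraction $2e^{-\rho^2k/2}$ of all words. So $k=O(\log^3(1/\beta))$ suffices.

Let $\mu=\mathbf E\phi\ge\beta$. For $w\ne w'$, the pair $(a^w,a^{w'})$ is $\rho'$-correlated for some $|\rho'|\le\rho$. By hypercontractivity, the covariance of $\phi(a^w)$ and $\phi(a^{w'})$ is at most
$$\sum_{S\ne\emptyset}\rho^{|S|}\hat\phi(S)^2\le\mu^{2/(1+\rho)}-\mu^2\le\mu^2(\beta^{-2\rho}-1)\le\tau^2\mu^2/16 .$$
The average over one batch thus has variance at most $\mu/|W|+\tau^2\mu^2/16\le\tau^2\mu^2/8$. It deviates from $\mu$ by more than $\tau\mu$ with probability at most $1/8$. Hoeffding's inequality gives the bound for the median. □

By scaling, Lemma 5 applies to every positive function whose largest and smallest values have ratio at most $1/\beta$.

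Let $B_1,\ldots,B_d$ be disjoint sets of variables. A *hybrid* of $y$ is obtained by overwriting one or more of these sets, each with the restriction of some batch point. Its *name* records, for each overwritten set, the number of the batch and the word $w$. A hybrid of a hybrid of $y$ is again a hybrid of $y$.

**Lemma 6** *There is a constant $A$ such that, for every $0<\eta\le1/2$, there is a deterministic rule with the following properties. It refers to $O(\log^2(1/\eta))$ batches with $k=O(\log^3(1/\eta))$, and there are at most $\eta^{-A}$ names of hybrids. Given one value in $\{-1,1\}$ for each name, and a hint of $O(\log(1/\eta))$ bits, it outputs a value in $\{-1,1\}$ in time $\eta^{-A}$.*

*For every $f\in C_n$ and all disjoint $B_1,\ldots,B_d$, the hint can be chosen as a function of the batches so that the following holds. When given the values of $f$ on the hybrids of $y$, the rule outputs $f(y)$ with probability at least $1-\eta$, over the batches and a uniform $y$.*

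**Proof:** We find a weak predictor for any positive weighting of the instances, approximate it using batches, and then boost [6]. The weak predictor uses conditionally independent copies, a device familiar from work on Sidorenko's conjecture [20].

*A weak predictor.* Let $U:\{0,1\}^n\to[1/R,R]$ be a weighting. An *$i$-cube* is a tuple $P=(y,s_1,\ldots,s_i)$, where $s_j$ is an assignment to $B_j$. For $\omega\in\{0,1\}^i$, its vertex $y^\omega$ is $y$ with $B_j$ overwritten by $s_j$ whenever $\omega_j=1$. For an $(i-1)$-cube $P$, let $P[s]$ be the result of overwriting $B_i$ in $y$ by $s$. Define $\nu_0=U$ and
$$\nu_i(P,s)=\nu_{i-1}(P)\,J_i(P,s),\qquad J_i(P,s)=\frac{\nu_{i-1}(P[s])}{\mathbf E_{s'}\,\nu_{i-1}(P[s'])}.\tag{3}$$
Since $\mathbf E_sJ_i(P,s)=1$, we have $\mathbf E\nu_d=\mathbf EU$. Also $\nu_d=U(y)J$, where $J=J_1\cdots J_d$ has mean $1$ for each fixed $y$. By induction, $\nu_i$ lies between $R^{-3^i}$ and $R^{3^i}$, and $J$ lies between $R^{-3^d}$ and $R^{3^d}$.

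For $j\le i$, the function $\nu_i$ is unchanged when $s_j$ is exchanged with the restriction of $y$ to $B_j$. For $j=i$, this holds because the exchange swaps $P$ and $P[s]$ and leaves the denominator in (3) unchanged. For $j<i$, it follows by induction.

Draw a $d$-cube with probability proportional to $\nu_d$. The function $\omega\mapsto f(y^\omega)$ has the form (1), so it never equals $g$. Thus
$$\mathbf E\prod_\omega\big(1+g(\omega)f(y^\omega)\big)=0 .$$
Put $\kappa=2^{-2^d}$. Expanding the product gives a nonempty set $S\subseteq\{0,1\}^d$ and a sign $\sigma$ with $\mathbf E\,\sigma\prod_{\omega\in S}f(y^\omega)\ge\kappa$. By the symmetries above, we may translate $S$ so that it contains $0$. Define
$$p(y)=\mathbf E_{s_1}\cdots\mathbf E_{s_d}\Big[J\cdot\Big(2+\sigma\prod_{\omega\in S\setminus\{0\}}f(y^\omega)\Big)\Big]-2,\tag{4}$$
where the $s_i$ are now uniform. Then $|p|\le1$ and $\mathbf E[Ufp]\ge\kappa\,\mathbf EU$.

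*Approximation by batches.* Draw $q$ fresh batches. Replace every expectation in (3) and (4) by $\mathrm{Avg}$, using the restrictions of the batches to the appropriate $B_i$. Truncate the result to $[-1,1]$ and round toward zero to a multiple of a small rational constant $\tau$. Call this $\tilde p(y)$. It refers to $U$ and $f$ only at hybrids of $y$.

Every exact integrand is positive, with ratio at most $1/\beta=3R^{2\cdot3^d}$ between its extreme values. An integrand over $B_i$ has as parameters only $y$ and integration variables on the *other* sets $B_j$. Fix $y$, and fill in those parameters with named batch points. The exact integrand is then independent of the restrictions of the batches to $B_i$, so Lemma 5 applies to it.

There are at most $2d(q|W|+1)^{2d}$ such integrands. For a suitable $q=O(\log(1/\beta))$, with probability at least $1-\tau$, the operator $\mathrm{Avg}$ has relative error at most $\tau$ on all of them. Suppose this happens. The formulas have constant size, and $\mathrm{Avg}$ is monotone and commutes with scaling. By induction on the formulas, every computed quantity before the final subtraction is within a factor $1\pm O(\tau)$ of its exact value. The implied constant depends only on $d$. So we can fix $\tau$, depending only on $d$, such that $\mathbf E|\tilde p(y)-p(y)|\le\kappa/2$ for every $y$. Averaging over the batches and $y$,
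$$\mathbf E[Uf\tilde p]\ge(\kappa/2)\,\mathbf EU.\tag{5}$$

*Boosting.* Let $\alpha=\kappa/4$ and $m=\lceil\alpha^{-2}\ln(1/\eta)\rceil$. Start with $U_0=1$. In round $t\le m$, construct $\tilde p_t$ from $U_{t-1}$ with fresh batches, and set
$$U_t=U_{t-1}\,(1-\alpha f\tilde p_t).$$
We may use $R=(1-\alpha)^{-m}=\eta^{-O(1)}$ in every round. The hint lists the pairs $(S,\sigma)$ of the $m$ rounds. By (5), $\mathbf EU_m\le(1-2\alpha^2)^m$, where the expectation includes all the batches.

The rule outputs the sign $\xi$ that minimizes $\prod_t(1-\alpha\xi\tilde p_t(y))$. The two candidate products multiply to at least $(1-\alpha^2)^m$. So whenever the rule errs, $U_m(y)\ge(1-\alpha^2)^{m/2}$. By Markov's inequality, the probability of error is at most $(1-\alpha^2)^m\le\eta$.

There are at most $(1+mq|W|)^d=\eta^{-O(1)}$ names. Round by round, the rule tabulates $\tilde p_t$ on $y$ and its hybrids, and $U_t$ on the hybrids. This takes time $\eta^{-O(1)}$. It uses only the names, the supplied values and the hint. □

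Applying Lemma 6 recursively in the obvious way would produce instances assembled from many batches, and there would be too many combinations to describe. We prevent this by also using the lemma to merge parts that have already been overwritten.

**Proof of Lemma 4:** A *layout* is a partition of $[K]$ into intervals, each marked *open* or *filled*. We identify an interval with the union of its blocks $X_i$. The root layout has one open interval. The children of a layout are given by the first applicable case below, with all choices made from left to right.

1. *There are $d$ disjoint pairs of adjacent filled intervals.* Let $B_i$ be the union of the $i$th pair. Child $i$ merges that pair into one filled interval.
2. *There are at least $d$ open intervals.* Let $B_1,\ldots,B_d$ be $d$ of them. Child $i$ marks $B_i$ as filled.
3. *The open intervals have length greater than one.* The only child splits each of them into two equal open intervals.
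4. *Otherwise* the layout is terminal.

The open intervals always have a common length, which is a power of two.

The number of intervals increases only in case 3. At that point there are at most $d-1$ open intervals. The filled ones form at most $d$ runs and contain fewer than $d$ disjoint adjacent pairs, so there are at most $3d-2$ of them. Thus every layout reached has at most $5d$ intervals, and there are $K^{O(1)}$ such layouts.

Along any path, case 3 occurs $\log K$ times. Case 2 occurs at most $d-1$ times after each occurrence of case 3, and never before the first. Case 1 occurs no more often than case 2. So a path has at most $2d\log K$ steps of types 1 and 2. A *node* is a layout together with the number $j$ of such steps taken to reach it.

*Reconstruction.* Let $\delta_0=\delta$ and $\delta_{j+1}=(\delta_j/2)^{A+1}$. The largest value of $\log(1/\delta_j)$ that occurs is at most
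$$L=(2A+2)^{2d\log K}\log(1/\delta)=K^{O(1)}\log(1/\delta).$$

Fix $f$ and the partition into blocks. We define a function $f_v$ on $\{0,1\}^n$ for each node $v$. At a terminal node, $f_v=f$. In case 3, $f_v$ is the function of the child. In cases 1 and 2, the node has its own independent batches, and a hint chosen for $f$ by Lemma 6 with $\eta=\delta_j/2$. We compute $f_v(y)$ by the rule. For a hybrid whose first overwritten set is $B_i$, we supply the value of the function of child $i$.

We claim that $f_v(y)\ne f(y)$ with probability at most $\delta_j$, over a uniform $y$ and all batches. Each named hybrid is uniform and independent of the batches of deeper nodes. By induction, some supplied value is wrong with probability at most $(\delta_j/2)^{-A}\delta_{j+1}=\delta_j/2$. The rule errs on the true values with probability at most $\delta_j/2$. This proves the claim.

Each $x[u]$ is uniform and independent of the batches. Hence the function $H(u)=f_{\mathrm{root}}(x[u])$ satisfies $\mathbf E\,\mathrm{dist}(F,H)\le\delta$.

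*Description.* Consider the instances at which $f_v$ is evaluated while computing $H(u)$. On each filled interval, such an instance agrees with a single batch point. On each open interval, it agrees with a single batch point or with $x[u]$. This holds at the root and is preserved in all three cases, since child $i$ is called only when all of $B_i$ has been overwritten by one batch point.

At a terminal node, the open intervals are single blocks. A *type* for such a node assigns to each interval either a batch or, if the interval is open, one of the indices in $[M]$. An index $s$ means that the block is copied from $x^s$. There are $K^{O(1)}L^2$ batches and at most $5d$ intervals. So there are $(KML)^{O(1)}$ types in all.

Fix a type, and let a separate word $w$ vary for each interval assigned to a batch. The value of $f$ is then a function of $O(L^3)$ bits, obtained by substituting constants and literals. By (1), it is specified by a member of $C_{k'}$, for a common $k'=O(L^3)$.

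A *description* consists of one member of $C_{k'}$ for each type, together with all the hints. It determines $H(u)$ for every $u$, because the rules use only names, supplied values and hints. In particular, decoding requires no knowledge of $n$, the blocks, the instances $x^s$ or the contents of the batches.

Since $C$ is small and listable, all descriptions can be enumerated in time $2^{(KML)^{O(1)}}$. Each can be decoded within the same bound: there are $M^K$ arguments, and the recursion has depth $O(\log K)$ and branching $2^{O(L)}$. Let $\mathcal H$ consist of all the decoded functions. It always contains $H$, and $KML=(KM\log(1/\delta))^{O(1)}$. □

## 5 Learning Attribute Efficiently

In [3], relevant variables are found by binary search between two instances with different labels. Here $\ell$ may depend on all $n$ variables, even when the best concept depends on few. We therefore search for variables with large noisy influence. Similar reductions are used in tolerant junta testing, in particular by Iyer, Tal and Whitmeyer [14].

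**Theorem 7** *Let $C$ be small, closed and listable, and let $\gamma>0$. Given $1\le r\le n$ with $n\ge2$, the class $C_{r,n}$ is agnostically learnable under the uniform distribution with excess error $\epsilon$, using $\mathrm{poly}(r,2^{\epsilon^{-\gamma}})\log n$ membership queries and time polynomial in $n$ and $2^{\epsilon^{-\gamma}}$.*

**Proof:** It suffices to obtain excess error $O(\epsilon)$. Let $\rho=r/(r+1)$ and $\theta=\epsilon^2/(3r)$. For a set $Y$ of variables, put
$$I(Y)=\sum_{S\cap Y\ne\emptyset}\rho^{|S|}\hat\ell(S)^2 .$$
This function is monotone and subadditive, and $\sum_vI(\{v\})\le\max_s s\rho^s\le r$. It equals $\mathbf E[\ell(x)(\ell(y)-\ell(y'))]$, where $(x,y)$ is $\rho$-correlated and $y'$ is $y$ with the variables of $Y$ drawn afresh. So $O(\theta^{-2})$ queries estimate $I(Y)$ with error less than $\theta/4$, with probability at least $9/10$.

A *test* puts each variable in $Y$ independently with probability $\theta/(40r)$. It is positive if the estimate of $I(Y)$ is at least $3\theta/4$. Condition on $v\in Y$. If $I(\{v\})\ge\theta$, the test is positive with probability at least $9/10$. If $I(\{v\})<\theta/4$, it is positive with probability at most $1/5$, because $\mathbf E\,I(Y\setminus\{v\})\le\theta/40$.

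Perform $O((r/\theta)\log(n/\epsilon))$ tests. Let $Z$ contain each variable for which most of the tests containing it are positive. By Chernoff bounds, with probability at least $1-\epsilon$, the set $Z$ contains every $v$ with $I(\{v\})\ge\theta$ and none with $I(\{v\})<\theta/4$. In that case $|Z|\le4r/\theta$. If $Z$ is larger, we stop and output a constant. From now on assume that the tests have succeeded.

Let $f\in C_{r,n}$, and let $\bar f$ be its average over the variables outside $Z$. Each nonzero Fourier coefficient of $f-\bar f$ belongs to a set of size at most $r$ that contains a relevant variable outside $Z$. By the Cauchy-Schwarz inequality,
$$\langle f-\bar f,\ell\rangle\le\sqrt{r\rho^{-r}\theta}\le\epsilon .$$
Since $\bar f$ is an average of projections of $f$, some concept $f'$ on the variables $Z$ has $\langle f',\ell\rangle\ge\langle f,\ell\rangle-\epsilon$.

Let $\bar\ell$ be the average of $\ell$ over the variables outside $Z$. Let $\tilde\ell$ be its average over $\lceil\epsilon^{-2}\rceil$ random assignments to them, chosen once. Then $\mathbf E\|\tilde\ell-\bar\ell\|\le\epsilon$. Every function of $Z$ has the same inner product with $\bar\ell$ as with $\ell$. Applying Theorem 1 to $\tilde\ell$ on the variables $Z$ therefore gives expected error at most $\mathrm{err}(f)+O(\epsilon)$. The number of queries in this last step is bounded independently of $n$. □

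## 6 Lower Bounds

Smallness cannot be omitted from Theorem 1. The monotone functions form a closed class, and they cannot be learned to error $1/4$ under the uniform distribution with polynomially many queries [2]. Replacing queries by random examples would give a polynomial-time algorithm for learning parities with noise. We now show that the closure conditions of [3] do not suffice on their own.

**Theorem 8** *If one-way functions exist, there is a small listable p.e.c. class that no polynomial-time membership query algorithm learns with expected error at most $1/4$ under the uniform distribution, even when the labels are given by a concept in the class.*

**Proof:** By [7, 12], there is a pseudorandom family of functions $P_a:\{-1,1\}^t\to\{-1,1\}$ with keys $a\in\{0,1\}^t$. For odd $t$, take $t$ blocks of $t^5$ variables. Let $s_i$ be the number of ones minus the number of zeros in block $i$. Define
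$$f_a(x)=\begin{cases}P_a(\mathrm{sign}\,s_1,\ldots,\mathrm{sign}\,s_t)&\text{if }|s_i|>t\text{ for all }i,\\-1&\text{otherwise.}\end{cases}$$
Let $C$ contain all embeddings of projections of these functions. Let it also contain all conjunctions of symmetric functions on disjoint sets of variables, including the constants, with $1$ read as true. This class is p.e.c.

Suppose a projection of $f_a$ leaves at most $t$ variables free. Then $s_i$ varies by at most $2t$, so it cannot be both greater than $t$ and less than $-t$. The projection is therefore one of the conjunctions just described. Thus $C_k$ consists of these conjunctions and of functions arising from $t<k$. It has size $2^{O(k^6)}$ and is listable.

For uniform $x$, the vector of signs is uniform, and the condition on the $|s_i|$ fails with probability $O(t^{-1/2})$. Suppose a learner as in the statement exists. Given an oracle $P$, run the learner on the concept defined from $P$, using at most one oracle call per query. Then compare its hypothesis at a fresh uniform $x$ with the value of $P$ at the sign vector of $x$.

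If $P=P_a$, they agree with probability at least $3/4-o(1)$. If $P$ is a random function, that sign vector has been queried with probability $o(1)$, so they agree with probability at most $1/2+o(1)$. This contradicts pseudorandomness. □
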